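# Tight Bounds for Convex Hulls, Triangulations, and Voronoi Diagrams of Sorted Point Sets on the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson, Levcopoulos, Lingas, and Polishchuk construct the convex hull and a triangulation of $n^2$ planar points on the congested $n$-clique by sorting the points and then joining the batches of different nodes by bridges. We ask how many rounds are needed after the sorting if a node may only broadcast one $O(\log n)$-bit message per round. Thus, each node starts with $n$ points that are consecutive in the $x$-order. The points are in general position and have $\Theta(\log n)$-bit integer coordinates.

We show that the convex hull takes $\Theta(\sqrt{\log n/\log\log n})$ rounds. The same bound is tight for a single bridge between two nodes. We also show that a triangulation takes $\Theta(\log n)$ rounds and the Voronoi diagram $\Theta(n)$ rounds, when each edge has to be reported by some node together with the two input points that define it. Our algorithms are deterministic. The lower bounds hold even for randomized algorithms, provided that the coordinates have at least $8\log n$ bits.

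## 1 Introduction

In the *congested clique* of Lotker *et al.* [13], $n$ nodes communicate in synchronous rounds, every link carries $O(\log n)$ bits per round, and local computation is free. In the *broadcast congested clique*, a node must send the same message over all its links. A round then carries $n$ messages rather than about $n^2$. This weaker model admits unconditional lower bounds, whereas in the original model they run into barriers from circuit complexity [7].

Jansson, Levcopoulos, Lingas, and Polishchuk [10] studied sets of $n^2$ points with $O(\log n)$-bit coordinates, stored in batches of $n$ points at the nodes of the congested clique. They obtained $O(\min\{h,\log n\})$ rounds for a convex hull of size $h$, $O(\log^2 n)$ rounds for a triangulation, and, with high probability, $O(1)$ rounds for the Voronoi diagram of uniformly random points within a square. The last approach was extended to weakly smooth sets in [9]. In the related coarse-grained models, constant-round algorithms are due to Diallo *et al.* [6] for hulls and triangulations and, with randomization, to Goodrich [8] for Voronoi diagrams. All these methods use point-to-point routing.

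The hull and triangulation algorithms of [10] begin with Lenzen's sorting protocol [12], which gives each node the points of one vertical slab. The $O(\log n)$-round hull algorithm then finds the *bridge* (common upper tangent) of every pair of batches, by running a separate binary search on every link. This suggests two questions. How many rounds does one bridge really take? And once the points are sorted, what can be done without separate conversations, by broadcasts alone?

The bridge of two $n$-point sets is classically found in $O(\log n)$ steps [14], or in $O(\log n/\log k)$ steps by $k$-way search [5]. The latter gives $O(\log n/\log\log n)$ rounds with messages of polylogarithmic size. Finding a bridge is a two-dimensional linear program. For such programs, Assadi, Karpov, and Zhang [1] proved that two parties need $n^{\Omega(1/r)}$ bits in $r$ rounds, so multiway search might appear to be optimal. The total communication for related problems was studied by Braverman *et al.* [2]. We are not aware of earlier work on the second question.

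Our results concern sorted input in general position, with coordinates and messages of $\Theta(\log n)$ bits.

1. The convex hull takes $\Theta(\sqrt{\log n/\log\log n})$ rounds on the broadcast congested clique, and so does a single bridge between two nodes. Hence, multiway search is not optimal for such coordinates. More generally, messages of $B$ bits, where $\log n\le B\le n$, lead to $\Theta(\sqrt{\log n/\log B})$ rounds.
2. A triangulation takes $\Theta(\log n)$ rounds.
3. The Voronoi diagram takes $\Theta(n)$ rounds. This follows easily from the tools for the second result.

The upper bounds are deterministic. The lower bounds allow randomization and assume coordinates of at least $8\log n$ bits. The output conventions are given in Section 2. Some assumption like sortedness is necessary. If two nodes hold alternate vertices of a convex polygon, then publishing the hull edges between their batches means publishing both batches.

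## 2 Preliminaries

Logarithms are binary. The input set $S$ has integer coordinates in $[0,U)$, where $U=2^b$ and $b\ge2$. It is in *general position*: the $x$-coordinates are distinct, no three points are collinear, and no four are cocircular. Node $i$ holds a batch $S_i$, which has $n$ points unless stated otherwise. The input is *sorted*, i.e., $S_i$ lies to the left of $S_{i+1}$.

In a round, every node broadcasts $B$ bits, and the receivers know the sender of each message. We assume $B\ge b$, so $O(b)$ bits can be broadcast in $O(1)$ rounds. In the *standard case*, both $b$ and $B$ are $\Theta(\log n)$. Information known to all nodes is *public*. A randomized algorithm must succeed with probability at least $2/3$ on every input, and it may use shared randomness. In lower bounds, $n$ is sufficiently large.

The *upper hull* of a point set is the upper boundary of its convex hull. We denote the upper hull of $S_i$ by $H_i$. The *bridge* of two sets separated by a vertical line is the line that contains a point of each set and has no point of either set above it. A *cross edge* joins points of different batches. The outputs are specified as follows.

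- *Convex hull.* Each node marks the hull vertices in its batch. Our algorithm also makes all cross edges of the hull public, but the lower bound does not require this.
- *Triangulation.* The nodes jointly report exactly the edges of a maximal non-crossing set of segments on $S$. Each edge is reported by at least one node, with the coordinates of both endpoints.
- *Voronoi diagram.* The nodes jointly report exactly the Voronoi edges. Each is reported by at least one node, with the two points of $S$ whose regions it separates.

The slope of a segment between input points is a fraction with denominator less than $U$. It has absolute value at most $U-1$, and two different slopes differ by more than $U^{-2}$.

The following standard fact results from the mutual information bound $\sum_a I(X_a;Z)\le B$, Pinsker's inequality, and the concavity of the square root.

**Fact 1** (cf. [4,16]). *Let $X_0,\dots,X_{k-1}$ be independent random variables, and let $Z$ take at most $2^B$ values. Choose $a$ uniformly and, independently, $z$ according to $Z$. The expected total variation distance between the distribution of $X_a$ given $Z=z$ and the distribution of $X_a$ is at most $\sqrt{B/k}$.*

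## 3 An $O(\sqrt{\log n/\log\log n})$-round Algorithm for Convex Hull on Broadcast Congested Clique

The idea is easiest to see for two nodes. Let them take turns drawing a tangent to their own hull from the point last announced by the other node, as in the merge step of Preparata and Hong [15]. Suppose that each node has confined its endpoint of the bridge to an $x$-interval that is $2^\lambda$ times shorter than its distance to the other batch. Then each announced point is $2^\lambda$ times closer to the bridge than the previous one, and $O(b/\lambda)$ tangents suffice. A multiway search achieves the confinement in about $\lambda/\log B$ rounds. We balance the two costs by setting
$$\lambda=\lceil\sqrt{b\log B}\,\rceil .$$

Two obstacles remain. A node has to answer the queries of all other nodes with a single message. Moreover, many queries have to fit into a message that has room for only $O(1)$ points. Lemmata 1 and 2 remove these obstacles.

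In this section, the number of nodes and the sizes of the nonempty batches are arbitrary. By symmetry, we consider only the upper hull. Let $[\alpha_i,\beta_i]$ be the $x$-range of $S_i$. These ranges are broadcast at the start. The *margin* of $p\in S_i$ is $1+\min\{x_p-\alpha_i,\beta_i-x_p\}$. It is a lower bound on the horizontal distance from $p$ to any other batch.

We associate with each point $p$ the linear function
$$p(t)=U^2y_p+(t+\tfrac12)x_p ,$$
and let $T=\{-U^3,\dots,U^3\}$. Different points have different values at every integer $t$. Indeed, $p(t)=q(t)$ implies that the power of two $2U^2$ divides $(2t+1)(x_p-x_q)$, and hence $x_p=x_q$.

A vertex of an upper hull maximizes $p(t)$ when $-(t+\frac12)/U^2$ lies between the slopes of its incident edges, with missing edges counted as vertical. By the bounds on slopes in Section 2, the maximizers for $t\in T$ are exactly the vertices of the upper hull. They appear from left to right as $t$ grows.

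Let $f_i(t)=\max_{p\in S_i}p(t)$, and for $t\in T$ let $p_i(t)\in S_i$ be the maximizing point. The slopes of $f_i$ lie in $[\alpha_i,\beta_i]$, so $f_i-f_j$ is strictly increasing for $j<i$. Consequently,
$$W_i=\{t\in T: f_i(t)>f_j(t)\text{ for all }j\ne i\}$$
is an interval of $T$. If it is nonempty, we call node $i$ *visible* and write $W_i=[l_i,r_i]$. The first and last vertices of the upper hull of $S$ in $S_i$ are then $p_i(l_i)$ and $p_i(r_i)$.

A *probe* of node $i$ is a pair $(t,v)$ with $t\in T$ and $v\le f_i(t)$. It is *exact* if $v=f_i(t)$.

**Lemma 1.** *Suppose that each node has published any number of probes. After $O(1)$ further rounds, every probe $(t,v)$ of every node $i$ can be given one true answer among the following:*

- *$(<)$: $f_j(t)>v$ for some $j<i$;*
- *$(>)$: $f_j(t)>v$ for some $j>i$;*
- *$(=)$: $t\in W_i$.*

*Proof.* Let $g_i(t)$ be the maximum of $v'+\min\{\alpha_i(t-t'),\beta_i(t-t')\}$ over the probes $(t',v')$ of node $i$, with $\max\emptyset=-\infty$. This function is public, satisfies $g_i\le f_i$, and, if finite, has slopes in $[\alpha_i,\beta_i]$. Therefore, for each node $j$, the sets
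$$\{t\in T:f_j(t)>\max_{h<j}g_h(t)\}\quad\text{and}\quad\{t\in T:f_j(t)>\max_{h>j}g_h(t)\}$$
are a suffix and a prefix of $T$, respectively. Node $j$ broadcasts both, using $O(b)$ bits.

Consider a probe $(t,v)$ of node $i$, and note that $v\le g_i(t)$. If $g_j(t)>g_i(t)$ for some $j$, then $f_j(t)>v$ and we have an answer. Otherwise, $g_i(t)$ is the largest of all values $g_h(t)$. The sets broadcast by any node $j\neq i$ then tell whether $f_j(t)>g_i(t)$. If this holds for some $j$, we again have an answer. If not, then $f_j(t)\le f_i(t)$ for all $j$, and $t\in W_i$ because there are no ties. ∎

For a visible node, an exact probe decides whether $l_i\le t$. The answer $(<)$ implies $l_i>t$, and the other two answers imply $l_i\le t$.

A *window* of node $i$ is a nonempty interval $J\subseteq T$ that contains $l_i$ if the node is visible. The window is *tame* if there is a positive integer $d\le U$ such that the points $p_i(t)$, $t\in J$, have margins at least $d$ and $x$-coordinates differing by at most $d$.

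In part (b) below, each step reduces either the number of candidates or the length of the window. This type of argument is due to Chan and Pătraşcu [3], who used it for point location in $O(\sqrt{b/\log b})$ time on the word RAM.

**Lemma 2.** *Suppose that every node has a window and a private partition of it into at most $K$ intervals, called classes. Every node can obtain a window contained in one class*

*(a) in $O(1+\log K/\log(2B/b))$ rounds;*

*(b) in $O(k+\log K/\log k)$ rounds, for any integer $2\le k\le b$, if all windows are tame.*

*Proof.* In one step, a node whose window $J=[t_0,t_1]$ meets $K'\ge2$ classes selects at most $k-1$ *splitters*. These are right ends of classes, smaller than $t_1$, that cut $J$ into parts meeting at most $\lceil K'/k\rceil$ classes each. We add $t_0-1$ and $t_1$ as sentinels.

All nodes follow the rules below as if they were visible, and they keep answering probes until the common time bound expires. Visibility is used only to show that $l_i$ stays in the window.

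(a) Take $k=\lfloor B/b\rfloor+1$, and make exact probes at all splitters. Keep a part $(s,s']$ between consecutive splitters or sentinels for which the answers indicate $s<l_i\le s'$. A step takes $O(1)$ rounds, and $\lceil\log_kK\rceil$ steps suffice.

(b) Let $\ell=\lceil b/k\rceil+2$, $\varepsilon=\lceil |J|/2^\ell\rceil$, and $o=p_i(t_0)$. For each splitter $s$, the node makes the probe $(t,v)$ defined by
$$a=\Big\lfloor\frac{s-t_0}{\varepsilon}\Big\rfloor,\qquad t=t_0+a\varepsilon,\qquad c=\Big\lfloor\frac{f_i(t)-o(t)}{\varepsilon d}\Big\rfloor,\qquad v=o(t)+c\varepsilon d .$$
The function $f_i-o$ vanishes at $t_0$ and has slopes in $[0,d]$ on $J$. Hence, $0\le c\le a<2^\ell$. All the probes are specified by $o,t_0,\varepsilon,d$ and the pairs $(a,c)$, which take $O(b+k\ell)=O(b)$ bits. Moreover,
$$s-\varepsilon<t\le s,\qquad f_i(t)-\varepsilon d<v\le f_i(t).$$

On $J$, the slopes of $f_i-f_j$ are at least $d$ if $j<i$, and at most $-d$ if $j>i$. This difference is positive at $l_i\in J$. If $f_j(t)>v$, it is less than $\varepsilon d$ at $t$. Thus:

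- The answer $(<)$ implies $l_i>t-\varepsilon>s-2\varepsilon$. We then call $s$ *low*.
- Each of the answers $(>)$ and $(=)$ implies $l_i<t+\varepsilon\le s+\varepsilon$. We then call $s$ *high*.

Declare the left sentinel low and the right sentinel high. There are consecutive $s<s'$ such that $s$ is low and $s'$ is high. Exact probes at $s$ and $s'$, omitted for sentinels, place $l_i$ in one of
$$(s-2\varepsilon,s],\qquad (s,s'],\qquad (s',s'+\varepsilon].$$
The new window is the intersection of that interval with $J$. It is still tame.

In the middle case, the number of classes drops to at most $\lceil K'/k\rceil$. In the other cases, the new window has at most $2\varepsilon\le\max\{2^{-b/k}|J|,4\}$ elements. Since $|T|\le2^{3b+2}$, after $3k+\lceil\log_kK\rceil$ steps the window lies in one class or has at most four elements. In the latter case, part (a) finishes in $O(1)$ rounds. ∎

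The symmetric statement holds for windows containing $r_i$.

**procedure** $BroadcastUpperHull(S)$

*Input:* A sorted point set $S$.

*Output:* Each node knows its vertices of the upper hull of $S$, and the cross edges of this hull are public.

1. Each node $i$ broadcasts $\alpha_i$ and $\beta_i$.
2. Node $i$ classifies each $t\in T$ by the end of $[\alpha_i,\beta_i]$ nearer to $p_i(t)$, with ties going to the left, and by the largest power of two $d$ not exceeding the margin of $p_i(t)$. Using Lemma 2(a), it obtains a window within one of these $O(b)$ classes. This window is tame.
3. The points $p_i(t)$ of the window lie in an $x$-interval of length $d$. The node divides this interval into $2^\lambda$ equal parts and classifies $t$ by the part containing $p_i(t)$. Using Lemma 2, it obtains a window $J$ within one class, and it sets $Q_i^-=\{p_i(t):t\in J\}$.
4. Steps 2 and 3 are repeated for $r_i$ in place of $l_i$, giving a set $Q_i^+$.
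5. Node $i$ picks any $a_i\in Q_i^-$ and $z_i\in Q_i^+$ and broadcasts them. The following is repeated $\lceil3b/\lambda\rceil$ times. In parallel, each node $i$
   - replaces $a_i$ by the point of $Q_i^-$ on the bridge of $\{z_j:j<i\}$ and $Q_i^-$, unless it is the first node;
   - replaces $z_i$ by the point of $Q_i^+$ on the bridge of $Q_i^+$ and $\{a_j:j>i\}$, unless it is the last node;
   - broadcasts the new $a_i$ and $z_i$.
6. Every node computes the cross edges of the upper hull of all the final points $a_j,z_j$. Node $i$ marks the vertices of $H_i$ that do not lie strictly below one of these edges.

By Steps 2 and 3, any $a,q\in Q_i^-$ and $z\in S\setminus S_i$ satisfy
$$|x_q-x_a|\le2^{-\lambda}|x_q-x_z|, \tag{1}$$
and the same holds for $Q_i^+$.

**Lemma 3.** *Let $pq$ be an edge of the upper hull of $S$, where $p\in S_j$, $q\in S_i$, and $j<i$. After Step 5, we have $z_j=p$ and $a_i=q$.*

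*Proof.* We have $p=p_j(r_j)\in Q_j^+$ and $q=p_i(l_i)\in Q_i^-$. For $u\in S$, let $\delta(u)\ge0$ be the vertical distance from $u$ up to the line $pq$.

Consider one update of $a_i$. The bridge used in it passes through the new point $a\in Q_i^-$ and some point $z$ of an earlier batch. Let $\varphi(x)$ be the signed height of the line $pq$ above this bridge at abscissa $x$. The function $\varphi$ is affine. Since neither $q$ nor $z_j$ is above the bridge,
$$\varphi(x_z)=\delta(z)\ge0,\quad \varphi(x_a)=\delta(a),\quad \varphi(x_q)\le0,\quad \varphi(x_{z_j})\le\delta(z_j).$$
Suppose that $\delta(a)>0$. The first three relations exclude $x_z<x_q\le x_a$, so $x_{z_j}<x_a<x_q$. Linear interpolation and (1) give
$$\delta(a)\le\frac{x_q-x_a}{x_q-x_{z_j}}\,\delta(z_j)\le2^{-\lambda}\delta(z_j).$$
The update of $z_j$ is symmetric. Hence, each iteration divides $\max\{\delta(a_i),\delta(z_j)\}$ by at least $2^\lambda$.

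Initially this maximum is at most $U^2$, so finally it is at most $1/U$. Every positive value of $\delta$ is at least $1/(x_q-x_p)>1/U$. Thus, both points lie on the line $pq$, and the lemma follows by general position. ∎

By Lemma 3, every cross edge of the upper hull of $S$ is found in Step 6. No other cross edge is found, because a vertical line between consecutive batches meets only one edge of an upper hull. A vertex of $H_i$ can lie strictly below a hull edge only if that edge is a cross edge, so the marking is correct.

Step 5 takes $O(1+b/\lambda)$ rounds. If $B\ge b^2$, then Steps 2–4 take $O(1+\lambda/\log B)$ rounds by Lemma 2(a). If $b\le B<b^2$, we use Lemma 2(b) with $k=\lceil b^{1/4}\rceil$ in Step 3, and Steps 2–4 take $O(\log b+b^{1/4}+\lambda/\log b)$ rounds. Substituting the value of $\lambda$ gives our first theorem.

**Theorem 1.** *The convex hull of a sorted point set in general position with $b$-bit coordinates can be computed deterministically in $O(1+\sqrt{b/\log B})$ rounds of $B$-bit broadcasts, where $B\ge b$. This holds for any number of nodes and any batch sizes, and all cross edges of the hull become public. In the standard case, the bound is $O(\sqrt{\log n/\log\log n})$.*

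## 4 A Matching Lower Bound for Convex Hull on Broadcast Congested Clique

We encode pointer jumping in a tree of depth $r$ into a single bridge. Nested instances of a curve-crossing problem also underlie the lower bound in [1]. What matters here is the precision: our encoding uses only $O(r^2\log B)$ bits per coordinate.

We begin with a padding construction that serves all our lower bounds. It uses Erdős's parabola modulo a prime. Let $A$ and $A'$ be sets of at most $n$ integer points each in $[0,V)^2$, with distinct $x$-coordinates and with $A$ to the left of $A'$. Form a list $u_1,\dots,u_{n^2}$ in nondecreasing $x$-order as follows. The first $n$ entries are the points of $A$, with the leftmost one repeated as needed. The other entries are the points of $A'$, with the rightmost one repeated as needed.

Fix a prime $P$ with $4n^2<P<8n^2$, and let $\Lambda=8nPV$. For arbitrary $\xi_j\in\{0,\dots,n-1\}$, define the *copy* of $u_j$ by
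$$\tilde u_j=\Lambda u_j+\big(j,\ (j^2\bmod P)+P\xi_j\big).$$
Give the copies to the nodes in consecutive batches of $n$.

**Lemma 4.** *The copies form a sorted input in general position, with coordinates less than $64n^3V^2$. If three entries are not collinear, then their copies have the same orientation as they do.*

*Proof.* All offsets lie in $[0,nP)$. The $x$-coordinates increase strictly, and all coordinates are less than $\Lambda V<64n^3V^2$.

Modulo $P$, we have $\tilde u_j\equiv(j,j^2)$. The collinearity determinant of three copies is therefore a nonzero Vandermonde determinant modulo $P$. The cocircularity determinant of four copies is, up to sign, a Vandermonde determinant times the sum of the four indices. It is nonzero too.

After division by $\Lambda$, each coordinate difference has changed by less than $\eta=1/(8V)$. An orientation determinant, which was an integer, has thus changed by less than $2(2V\eta+\eta^2)<1$. ∎

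Consider the complete $k$-ary tree of depth $r$. We identify its vertices with the strings of length at most $r$ over $\{0,\dots,k-1\}$. Each inner vertex $v$ has a pointer $\pi(v)\in\{0,\dots,k-1\}$ to a child. Alice knows the pointers at even depths, including the root, and Bob knows those at odd depths. Let $u(\pi)$ be the leaf reached by following the pointers from the root. The next lemma is a standard round elimination bound (cf. [16]); we include a proof for completeness.

**Lemma 5.** *Let the pointers be independent and uniform. Consider a deterministic protocol of $r-1$ alternating $B$-bit messages in which Bob speaks first and the output is a function of the messages. The output equals the last digit of $u(\pi)$ with probability at most $1/k+(r-1)\sqrt{B/k}$.*

*Proof.* The case $r=1$ is clear. Let $r>1$, and let $\gamma$ be the success probability. Let $X_a$ denote Bob's pointers in the subtree of child $a$ of the root, and let $Z$ be his first message.

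Alice's input is independent of Bob's. By Fact 1 and averaging, we can fix the root pointer $a$, a value $z$ of $Z$, and Alice's pointers in the other subtrees so that the following holds. The conditional success probability, minus the distance of the distribution of $X_a$ given $Z=z$ from uniform, is at least $\gamma-\sqrt{B/k}$.

Now give the players a uniform input for subtree $a$. Bob privately samples his other pointers conditioned on $X_a$ and on $Z=z$, choosing them arbitrarily if this event is impossible. The players run the protocol from the second message on. They succeed with probability at least $\gamma-\sqrt{B/k}$, and Bob's random choices can be fixed. This is a protocol for depth $r-1$ with the roles exchanged, so the lemma follows by induction. ∎

**Lemma 6.** *Let $k\ge2$, $r\ge1$, and $V=(24k^{r+1})^{r+1}$. Without communication, Alice and Bob can construct sets $A$ and $A'$, respectively, of at most $4k^r$ integer points each in $[0,V)^2$ such that:*

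*(i) the $x$-coordinates are distinct, and $A$ lies to the left of $A'$;*

*(ii) the leftmost point of $A$ and the rightmost point of $A'$ do not depend on $\pi$;*

*(iii) the bridge of $A$ and $A'$ contains exactly one point of each, and its slope determines $u(\pi)$.*

*Proof.* Let $\rho=8k^{r+1}$ and $M=3\rho$. For a tree vertex $v=a_1\dots a_j$, put $c_v=\sum_{i\le j}a_iM^{r-i}$. If $j<r$, put $w_v=M^{r-1-j}$ and define the four *corners* of $v$ as
$$c_v-\rho w_v,\qquad c_v,\qquad c_v+kw_v,\qquad c_v+(k+\rho)w_v .$$
Let $\tau_v$ be the trapezoid function with these breakpoints. It vanishes outside the outer corners, equals $\rho w_v$ between the inner corners, and has slope $\pm1$ on the two remaining intervals.

For different vertices of the same depth, the values $c_v$ differ by at least $Mw_v>(k+2\rho)w_v$. Their trapezoids therefore have disjoint supports. Furthermore, if a leaf $u$ descends from $v$, then $c_u+\frac12$ lies between the inner corners of $v$.

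Let $\Phi(t)=k\sum_v\sum_z\max\{0,t-z\}$, where $v$ ranges over the inner vertices and $z$ over the corners of $v$. Alice and Bob define, respectively,
$$g(t)=\Phi(t)+\sum_{v\text{ of even depth}}\pi(v)\tau_v(t),$$
$$f(t)=\Phi(t)-\sum_{v\text{ of odd depth}}\pi(v)\tau_v(t)+\rho\,(t-\tfrac12).$$
Both functions are convex, because $\pi(v)<k$. There are fewer than $k^r$ inner vertices, so the slopes of $g$ lie in $[0,\rho/2)$ and those of $f$ lie in $[\rho,3\rho/2)$.

Let $u=u(\pi)$ and $t^*=c_u+\frac12$. At $t^*$, only the trapezoids of the ancestors of $u$ are nonzero. Hence,
$$f(t^*)-g(t^*)=\rho c_u-\sum_{v\text{ a proper ancestor of }u}\pi(v)\rho w_v=0 .$$

Represent each maximal linear piece $t\mapsto xt+y$ of $g$ by the point $(x,y)$, and let $A$ be the set of these points. Obtain $A'$ from $f$ in the same way. Each set has at most $4k^r$ points, all integral, and (i) holds. The unbounded pieces do not depend on $\pi$, which gives (ii).

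By convexity, $g(t^*)$ and $f(t^*)$ are the maxima of $xt^*+y$ over $A$ and $A'$. Each maximum is attained only once, because the corners are integers and $t^*$ is not. Since the two maxima are equal, the bridge has slope $-t^*$, and (iii) follows.

Finally, all corners have absolute value at most $M^r$, and the total increase in slope of each function is less than $\rho/2$. Thus, $|y|\le\rho M^r$ for every point. A vertical translation by $\rho M^r$ puts all points in $[0,M^{r+1})^2$. ∎

Now assume $B\ge b\ge8\log n$. Set $k=16B^2$ and
$$r=\Big\lfloor c\cdot\min\Big\{\sqrt{b/\log B},\ \log n/\log B\Big\}\Big\rfloor$$
for a small constant $c>0$. We may assume $r\ge1$, since at least one round is always needed. For sufficiently small $c$, we have $4k^r\le n$, $r\le\sqrt B$, and $V\le2^{b/4}$. Apply Lemma 4, with all $\xi_j=0$, to the sets of Lemma 6. The coordinates are less than $64n^3V^2\le2^b$.

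Let $p\in A$ and $q\in A'$ be the points on the bridge. By the preservation of orientations, the copies of all other points lie below every line through a copy of $p$ and a copy of $q$. Hence, the upper hull edge leaving the first batch joins a copy of $p$ to a copy of $q$.

Suppose that the hull vertices can be marked in $R$ rounds. Alice simulates node 1 and Bob simulates node 2. By (ii), the other nodes have fixed inputs, so both players can simulate them. The simulation takes $2R$ alternating messages.

The two extreme points of the input are fixed as well, so the players know which marked points belong to the upper hull. Alice thereby learns $p$, and Bob learns $q$. They announce these points in two more messages, after which the messages determine $u(\pi)$. For some fixing of the random bits, this succeeds with probability at least $2/3$ over $\pi$. Since $1/k+r\sqrt{B/k}\le1/2$, Lemma 5 implies $2R+2\ge r$. This proves the following theorem.

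**Theorem 2.** *Let $B\ge b\ge8\log n$. Every randomized algorithm that marks the convex hull vertices of sorted $n^2$-point inputs in general position on the broadcast congested clique needs*
$$\Omega\big(\min\{\sqrt{b/\log B},\ \log n/\log B\}\big)$$
*rounds. In the standard case, this is $\Omega(\sqrt{\log n/\log\log n})$.*

The same proof works when nodes $3,\dots,n$ are omitted. Together with Theorem 1, this answers our first question.

**Corollary 1.** *Let two nodes hold $n$ points each, in general position and separated by a vertical line, with $b$-bit coordinates where $8\log n\le b=O(\log n)$. Finding their bridge over a link of bandwidth $\Theta(\log n)$ takes $\Theta(\sqrt{\log n/\log\log n})$ rounds.*

## 5 Point Set Triangulation in $\Theta(\log n)$ Rounds on Broadcast Congested Clique

Each node triangulates the convex hull of its own batch locally. The last point of each batch is then joined to the first point of the next. It remains to triangulate the region between this chain of polygons and the upper hull of $S$. The lower region is symmetric.

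We shall see that the gap between two upper hulls can be filled in $O(\log n)$ rounds. Pairwise merging as in [10] would involve a node in up to $\log n$ gaps and give $O(\log^2 n)$ rounds. Instead, we decompose the region so that each node is involved in only $O(1)$ gaps, in the spirit of the bounded-degree pseudo-triangulations of Kettner *et al.* [11]. The decomposition needs only $O(\sqrt{\log n})$ successive hull computations, which we can afford by Theorem 1.

A *cap* is a path that is the upper hull of its own vertices; a single point is allowed. A *task* is a left-to-right sequence $I=(C_1,\dots,C_m)$ of caps with disjoint $x$-ranges such that no node holds vertices of two of them. Let $H(I)$ be the upper hull of all its vertices. Joining the last vertex of each cap to the first vertex of the next gives an $x$-monotone path. The *region* of $I$ lies between this path and $H(I)$.

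A node *takes part* in a task if it holds one of its vertices. The task is *available* if each node knows its own vertices in it and it is public which nodes hold vertices of which cap. Our goal is to triangulate the region of the available task $(H_1,\dots,H_n)$.

**Lemma 7.** *The region of an available task with two caps can be triangulated in $O(b)$ rounds, in which only the nodes taking part broadcast.*

*Proof.* We use the tangent walk of [15]. Initially, $p$ is the last vertex of the left cap and $q$ is the first vertex of the right cap. Both are made public.

A *right move* repeats the following while the successor $q^+$ of $q$ exists and lies above the line $pq$: add the triangle $pqq^+$ and replace $q$ by $q^+$. A *left move* is symmetric. We alternate the two moves until neither changes anything. Each triangle fills a valley of the current $x$-monotone path, and the final path is a cap. Hence, the triangles fill the region exactly.

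Along the right cap, the slope as seen from $p$ first increases and then decreases. A right move thus ends at the vertex, at or after $q$, that maximizes this slope. Each node broadcasts its best candidate, which makes the new $q$ public. Each node then reports the edges from $p$ to its own vertices visited in the move. So a move takes $O(1)$ rounds.

Let $e_1,e_2,\dots$ be the positions of the edge $pq$ after the successive moves that change it. Let $w_i$ be the horizontal width of $e_i$. For $i\ge2$, let $\theta_i>0$ be the absolute difference between the slopes of $e_i$ and $e_{i-1}$.

Up to reflection, three consecutive edges have the form $e_{i-1}=pq$, $e_i=p'q$, and $e_{i+1}=p'q'$, where $e_{i-1}$ results from a right move. The point $q'$ lies above the line $p'q$ and below the line $pq$. Comparing heights above the line $p'q$ at the abscissa of $q'$, we get
$$\theta_{i+1}w_{i+1}<\theta_i\,(w_{i+1}-w_i).$$
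Consequently,
$$\frac{\theta_{i+1}}{w_{i+1}}<\frac{\theta_i}{w_i}\cdot\frac{w_i(w_{i+1}-w_i)}{w_{i+1}^2}\le\frac14\cdot\frac{\theta_i}{w_i}.$$
Since $U^{-3}<\theta_i/w_i<2U$, there are $O(b)$ moves. ∎

The next procedure reduces the number of caps per task.

**procedure** $Split(I,k)$

*Input:* An available task $I=(C_1,\dots,C_m)$ and an integer $k\ge2$.

*Output:* The cap $H(I)$, and available tasks of at most $k+2$ caps whose regions partition the region of $I$.

1. The nodes taking part in $I$ compute $H(I)$ by $BroadcastUpperHull$.
2. In parallel, for each edge $e$ of $H(I)$ that joins different caps $C_a$ and $C_c$, where $a<c$:
   - (a) Divide $C_{a+1},\dots,C_{c-1}$ into nonempty consecutive groups $I_1,\dots,I_g$ of at most $\lceil m/k\rceil$ caps each, where $0\le g\le k$.
   - (b) Perform $Split(I_1,k),\dots,Split(I_g,k)$ in parallel.
   - (c) Let $C'_a$ be the suffix of $C_a$ starting at the left endpoint of $e$, and let $C'_c$ be the prefix of $C_c$ ending at the right endpoint of $e$. Output the task $(C'_a,H(I_1),\dots,H(I_g),C'_c)$.

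**Lemma 8.** *The procedure $Split(I,k)$ is correct and takes the time of $O(1+\log m/\log k)$ successive hull computations. Each node taking part in $I$ takes part in at most three of the output tasks, including those of the recursive calls.*

*Proof.* An edge of $H(I)$ with both endpoints on one cap is an edge of that cap. The region of $I$ therefore consists of the parts below the edges $e$ in Step 2. The cap $H(I_j)$ has the same endpoints as the path of $I_j$ and lies below $e$. Thus, the part below $e$ is partitioned into the regions of $I_1,\dots,I_g$ and the region of the task in Step 2(c). The claimed partition follows by induction.

By Theorem 1, the cross edges of each computed hull are public. They include the edges $e$, and they determine which nodes have vertices on the hull. Hence, the groups are public and the output tasks are available.

The recursion has depth $O(1+\log m/\log k)$. Calls on the same level involve disjoint sets of nodes, so they run simultaneously.

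Finally, consider a cap $C$ of the original task. It is passed down the recursion until the first call $Split(I',k)$ in which it has a vertex on $H(I')$. It belongs to no deeper call. Its vertices can therefore occur only in the task containing $H(I')$ and in the two tasks that use a suffix or a prefix of $C$. Each node holds vertices of at most one original cap, so the lemma follows. ∎

**procedure** $BroadcastTriangulation(S)$

1. Each node triangulates its batch and broadcasts its first and last points. The edges joining consecutive batches are reported.
2. Perform $Split((H_1,\dots,H_n),k)$ with $k=2^{\lceil\sqrt{\log n}\,\rceil}$.
3. In parallel, perform $Split(I,2)$ for each task $I$ output in Step 2.
4. Replace each task $(C_1,\dots,C_m)$ output in Step 3, where $m\le4$, by the two-cap tasks $(H(C_1,\dots,C_j),C_{j+1})$ for $1\le j<m$.
5. In parallel, triangulate the regions of all two-cap tasks by Lemma 7.
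6. Repeat Steps 2–5 symmetrically for the lower hulls.

The resulting triangles partition the convex hull of $S$, have their vertices in $S$, and contain no other points of $S$. Every edge of the upper region that is not reported in Step 1 is the top edge of a triangle added in Step 5, and it is reported there.

A node takes part in at most $3$ tasks after Step 2, at most $9$ after Step 3, and at most $27$ after Step 4. Serving all its tasks in parallel thus costs only a constant factor.

By Lemma 8, Step 2 needs $O(\log n/\log k)=O(\sqrt{\log n})$ successive hull computations. Step 3 needs $O(\log k)=O(\sqrt{\log n})$ of them, and Step 4 needs $O(1)$. In the standard case, these take $O(\log n/\sqrt{\log\log n})$ rounds altogether by Theorem 1. Step 5 takes $O(\log n)$ rounds.

**Theorem 3.** *In the standard case, the deterministic procedure $BroadcastTriangulation(S)$ triangulates a sorted $n^2$-point set in general position in $O(\log n)$ rounds on the broadcast congested clique.*

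For the lower bound, we force many disjoint cross edges and count the bits needed to report them.

**Lemma 9.** *Fix $A$ and $A'$ in the padding construction, and fix $m$ disjoint pairs of entries, each with one entry in batch 1 and one in batch 2. Suppose that for every choice of the $\xi_j$, a correct output must report these pairs of copies and may report only pairs of input points. Then every randomized algorithm needs at least $(m\log n-4)/(4B)$ rounds.*

*Proof.* Choose the $\xi_j$ of the $2m$ entries independently and uniformly, and set the others to zero. Fix the random bits of an $R$-round algorithm so that it succeeds with probability at least $2/3$. The $2RB$ bits broadcast by nodes 1 and 2 determine all other broadcasts.

In a successful run, either node 1 reports at least $m/2$ of the pairs, or nodes $2,\dots,n$ together do. For a fixed batch 1, node 1 has at most $2^{2RB}$ possible outputs. The $x$-coordinates do not depend on the $\xi_j$, and they identify the entries. An output containing at least $m/2$ of the pairs therefore specifies at least $m/2$ of the random values in batch 2. It is correct with probability at most $n^{-m/2}$.

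The same argument applies to the joint output of nodes $2,\dots,n$ for a fixed batch 2. Hence, $2/3\le2\cdot2^{2RB}n^{-m/2}$, which gives the bound. ∎

Let $m=\lfloor\log_{10}n\rfloor$. Let $A$ consist of the points $p_i=(-10^i,i)$ and $A'$ of the points $q_i=(10^i,i)$, for $1\le i\le m$. After a translation, we can take $V=3n$.

Fix $i<m$, and consider a segment from a point at height $j<i$ to $q_l$, where $l>i$. It passes height $i$ at an abscissa of at least
$$10^l\,\frac{i-j}{l-j}-10^j\ \ge\ \frac{10^l}{l-i+1}-10^{i-1}\ >\ 10^i .$$
So $p_i$ and $q_i$ lie strictly on the same side of its line. Segments ending at $p_l$ are symmetric. Any other two entries different from $p_i$ and $q_i$ lie strictly on one side of the line $p_iq_i$.

The points $p_i$ and $q_i$ have one copy each. By Lemma 4, no segment between input points crosses the segment joining these copies, so it belongs to every triangulation. Lemma 9 applies to these $m-1$ pairs and gives the following theorem.

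**Theorem 4.** *In the standard case with $b\ge8\log n$, every randomized algorithm that triangulates sorted $n^2$-point inputs in general position on the broadcast congested clique needs $\Omega(\log n)$ rounds.*

## 6 On the Voronoi Diagram on Broadcast Congested Clique

For the Voronoi diagram, sorting does not help in the worst case.

**Theorem 5.** *In the standard case with $b\ge8\log n$, the Voronoi diagram of a sorted $n^2$-point set in general position takes $\Theta(n)$ rounds on the broadcast congested clique, both deterministically and with randomization.*

*Proof.* All points can be broadcast in $O(n)$ rounds.

For the lower bound, let $A$ consist of the points $p_i=(i,2ni)$ and $A'$ of the points $q_i=(n+i,2ni)$, for $1\le i\le n$. With $V=3n^2$, the padded input has coordinates less than $576n^7\le2^b$.

The disk with diameter $p_iq_i$ has radius $n/2$, while all other points are at distance at least $2n$ from its center. After division by $\Lambda$, the padding moves each point by less than $1$. Thus, for $1<i<n$, the disk whose diameter joins the unique copies of $p_i$ and $q_i$ contains no other input point. These copies are therefore Voronoi neighbors. Lemma 9, applied to the $n-2$ pairs, gives $\Omega(n)$ rounds. ∎

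## 7 Concluding Remarks

On sorted input, the broadcast congested clique separates the three problems of [10]. Their round complexities in the standard case are $\Theta(\sqrt{\log n/\log\log n})$, $\Theta(\log n)$, and $\Theta(n)$. The lower bounds do not extend to the original congested clique, where other nodes can relay a whole batch in $O(1)$ rounds.

The bound on the coordinates is essential for the speed of our hull algorithm. For $b=B=\lceil\log^2n\rceil$, a message still holds $O(1)$ coordinates, yet Theorem 2 gives $\Omega(\log n/\log\log n)$ rounds. At that precision, the binary search for a bridge is optimal up to a factor of $O(\log\log n)$.

We leave two questions open. What is the trade-off for the convex hull when messages are much shorter than coordinates? Is there a similar square-root bound in three dimensions, for a common tangent plane of three well-separated batches?

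## References

1. S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *Proc. PODS*, 2019. arXiv:1903.05617.
2. M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
3. T. M. Chan and M. Pătraşcu. Transdichotomous results in computational geometry, I: Point location in sublogarithmic time. *SIAM Journal on Computing*, 39(2), 2009.
4. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
5. N. Dadoun and D. G. Kirkpatrick. Optimal parallel algorithms for convex polygon separation. Technical Report 89-21, University of British Columbia, 1989.
6. M. Diallo, A. Ferreira, A. Rau-Chaplin, and S. Ubéda. Scalable 2D convex hull and triangulation algorithms for coarse grained multicomputers. *Journal of Parallel and Distributed Computing*, 56(1), 1999.
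7. A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. In *Proc. PODC*, 2014.
8. M. T. Goodrich. Randomized fully-scalable BSP techniques for multi-searching and convex hull construction. In *Proc. SODA*, pages 767–776, 1997.
9. J. Jansson, C. Levcopoulos, and A. Lingas. The Voronoi diagram of weakly smooth planar point sets in $O(\log n)$ deterministic rounds on the congested clique. arXiv:2404.06068, 2024.
10. J. Jansson, C. Levcopoulos, A. Lingas, and V. Polishchuk. Convex hulls, triangulations, and Voronoi diagrams of planar point sets on the congested clique. arXiv:2305.09987, 2023.
11. L. Kettner, D. Kirkpatrick, A. Mantler, J. Snoeyink, B. Speckmann, and F. Takeuchi. Tight degree bounds for pseudo-triangulations of points. *Computational Geometry*, 25, 2003.
12. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. In *Proc. PODC*, pages 42–50, 2013.
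13. Z. Lotker, B. Patt-Shamir, E. Pavlov, and D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. *SIAM Journal on Computing*, 35(1):120–131, 2005.
14. M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23(2), 1981.
15. F. P. Preparata and S. J. Hong. Convex hulls of finite sets of points in two and three dimensions. *Communications of the ACM*, 20(2), 1977.
16. P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74(3), 2008.
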